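\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newcommand{\certain}{\mathsf{certain}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\adom}{\mathit{adom}}
\newcommand{\rel}[1]{\mathsf{#1}}

\title{A First-Order Rewritable Query with Comparisons That Defeats the Fixpoint Algorithm for Consistent Query Answering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Figueira, Padmanabha, Segoufin and Sirangelo introduced a fixpoint algorithm $\Cert_k$ for testing whether a query is true in all repairs of a database that violates its primary keys. For self-join-free queries and for path queries, they proved that a first-order rewriting exists exactly when a bounded number of rounds of $\Cert_k$ gives the right answer.

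We show that this fails for conjunctive queries with self-joins and order comparisons. We construct such a query whose certainty is first-order definable on all finite ordered databases, but is not computed by $\Cert_k$ for any $k$, however many rounds are allowed. Its certainty has no polynomial-size monotone circuits either. Both lower bounds hold with at most two facts per key value.

We also prove a positive result for any union of conjunctive queries without comparisons whose solutions are filtered by an arbitrary input predicate. If the algorithm is bounded and correct on databases with at most two facts per key value, then, for some $k$, it is bounded and correct on all databases. Whether first-order rewritability implies boundedness for queries without comparisons is left open.
\end{abstract}

\section{Introduction}

A database violates a primary key when several facts share a key value. Such facts form a \emph{block}, and a \emph{repair} keeps one fact from each block. A Boolean query is \emph{certain} if it is true in all repairs~\cite{ABC}. Testing certainty can be coNP-complete. The best case is that of a \emph{first-order rewriting}: one first-order sentence, evaluated on the inconsistent database, decides the question.

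Figueira et al.~\cite{FPSS} proposed an algorithm that applies to every query. Their algorithm $\Cert_k$ collects sets of at most $k$ facts that no falsifying repair can contain. On self-join-free queries and path queries it solves all cases on the polynomial side of the known dichotomies. On the same classes it also accounts for first-order rewritability: whenever a rewriting exists, a bounded unfolding of $\Cert_k$ is one.

They also found a tractable query that $\Cert_k$ misses. That query encodes bipartite matching and has no first-order rewriting. One could therefore hope that the algorithm at least solves every first-order rewritable select-project-join query. We show that it does not, if selections may compare values.

\subsection{Contributions}

Our main result concerns conjunctive queries with atoms $x<y$. It needs no negation, union or constants.

\begin{thm}\label{thm:main}
For every integer $a\geq 1$ there is a Boolean conjunctive query $Q$, with self-joins and comparisons, such that:
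\begin{enumerate}
\item $\certain(Q)$ is definable in first-order logic with $<$, on all finite databases.
\item For every $k$, the algorithm $\Cert_k(Q)$ rejects some database for which $Q$ is certain and whose blocks have size at most two.
\item There are arbitrarily large databases $D$, with $M$ facts and blocks of size at most two, and with one marked fact in some of the blocks of size two, that have the following property. A monotone circuit that is told which marked facts are deleted, and decides whether $Q$ is then certain, has more than $M^{(\log M)^a}$ gates. Moreover, $\Cert_k(Q)$ errs after some such deletion even for $k=\lfloor(\log M)^a\rfloor$.
\end{enumerate}
\end{thm}

Shrinking a block preserves certainty, and the rule of $\Cert_k$ is monotone in the same sense. By the third item, no further rules can remove the failure as long as they unfold into monotone circuits of polynomial size.

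The idea is to put a small system of parity equations into an exponentially larger database, where first-order logic can solve it. The obstacle is that a query cannot insist on such padding. If the padding is checked by a chain of deductions, an input can skip the check by shrinking the last block of the chain. We therefore put the padding inside the variables. The two occurrences of each variable are joined by a wire that runs through the whole table of a binary counter. If part of the table is missing, all wires are cut and the equations no longer interact.

We then turn to sufficient conditions for boundedness. A short argument shows that a rewriting that is also valid on countably infinite databases does imply boundedness (Proposition~\ref{prop:infinite}). Our second theorem concerns the query $q^G$, in which the solutions of $q$ are filtered by an input relation rather than by fixed comparisons. For every union $q$ of conjunctive queries without comparisons, blocks of size two decide whether some $\Cert_k(q^G)$ is bounded and correct (Theorem~\ref{thm:two}). Here $q$ may have arbitrary self-joins, cycles and composite keys.

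These results fall short of deciding whether a rewriting on finite databases implies boundedness for conjunctive queries without comparisons.

\subsection{Related work}

First-order rewritability has been characterized for self-join-free queries~\cite{KW}, for path queries~\cite{KOWpath}, and for rooted tree queries and some of their extensions~\cite{KOWtree}. The role of $\Cert_k$ for two-atom queries is determined in~\cite{PSS}.

Several ingredients come from finite model theory and circuit complexity. A linear order with a partial successor relation is the basis of Tait's counterexample to a preservation theorem in the finite~\cite{Tait}. Ajtai and Gurevich separated monotone from positive first-order definability~\cite{AG87}. They also showed that first-order definable Datalog queries are bounded, and that this fails in the presence of negation or inequalities~\cite{AG94}. In Theorem~\ref{thm:main} the fixpoint is not only unbounded: it gives the wrong answer.

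Our equations are those of Tseitin~\cite{Tseitin}, and the argument on expanders in Section~\ref{sec:lower} is the usual one. Cavalar et al.~\cite{CGRSS} proved the circuit lower bound that we use. They padded it to obtain monotone functions in $\mathrm{AC}^0$ without polynomial-size monotone circuits. What we add is a realization of such padding by one query that is first-order rewritable on all inputs, including malformed ones. Dummy matches are a known way to remove a union, see for instance~\cite{GP}; we need a version that preserves rewritability.

Theorem~\ref{thm:two} is in the spirit of the result of Larose, Loten and Tardif that first-order definability of a finite-template constraint problem can be recognized on the square of the template~\cite{LLT}. Its proof also uses a minimal repair, as does that of~\cite{FPSS}.

\section{Preliminaries}

Each relation symbol has a set of key positions, which we underline. A relation is \emph{all-key} if every position is a key position. A \emph{database} $D$ is a finite set of facts over $\mathbb{Q}$, and $\adom(D)$ is the set of elements occurring in it. A \emph{block} is a maximal set of facts of $D$ with the same symbol and the same key. A set of facts is \emph{consistent} if it has at most one fact in each block. A \emph{repair} has exactly one, and $r(B)$ denotes the fact of the repair $r$ in the block $B$.

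Queries are Boolean and constant-free. A \emph{conjunctive query with comparisons} is an existentially quantified conjunction of relational atoms and atoms $x<y$, where each variable occurs in a relational atom. We also use finite unions of such queries. Unions can express $\leq$ and $\neq$. The problem $\certain(q)$ asks whether every repair of a given database satisfies $q$. First-order sentences range over $\adom(D)$ and may use $<$.

We recall the algorithm of~\cite{FPSS}, whose definition applies unchanged. A \emph{$k$-set} is a set of at most $k$ facts of $D$. The family $\Delta_k(q,D,0)$ consists of the $k$-sets that satisfy $q$. The family $\Delta_k(q,D,i+1)$ extends $\Delta_k(q,D,i)$ by every $k$-set $S$ for which some block $B$ has this property:
\[
\text{for each } u\in B, \text{ some subset of } S\cup\{u\} \text{ lies in } \Delta_k(q,D,i).
\]
The algorithm $\Cert_k(q)$ accepts if $\emptyset$ is derived, in which case $q$ is certain. It is \emph{bounded} if there is an $i$ such that, on every accepted database, $\emptyset$ is derived by round $i$.

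We use two known results. Write $\mathrm{BIT}(x,i)$ if bit $i$ of the integer $x$ is $1$.

\begin{lem}[\cite{Nep,BIS}]\label{lem:nep}
Let $\mathcal{P}$ be a logarithmic-space property of finite ordered structures of a fixed signature. There is a first-order sentence that, for every $h\geq1$ and every structure $A$ on $\{0,\dots,h\}$, is true in $(\{0,\dots,2^h\},<,\mathrm{BIT})$ expanded by the relations of $A$ and the constant $h$ exactly when $A$ has $\mathcal{P}$.
\end{lem}

This is Nepomnja\v{s}\v{c}i\u{\i}'s simulation. A configuration takes $O(\log h)$ bits, so about $\sqrt h$ configurations fit into $h$ bits. A constant number of alternations, each guessing such a list and checking all its consecutive pairs, covers $h^{O(1)}$ steps in alternating time $O(h)$. The logarithmic time hierarchy is first-order logic with $\mathrm{BIT}$.

For a bipartite graph given by its matrix $x\in\{0,1\}^{n\times n}$, let $\mathrm{Odd}_n(x)=1$ if it has a spanning subgraph in which all degrees are odd.

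\begin{thm}[{\cite[Theorem 2]{CGRSS}}]\label{thm:odd}
There is an $\varepsilon>0$ such that, for all large $n$, monotone circuits for $\mathrm{Odd}_n$ have size at least $2^{n^\varepsilon}$.
\end{thm}

\section{A first-order definable union}\label{sec:union}

Fix $\ell\geq1$. We define a union $q_\ell$ of conjunctive queries with comparisons and show that $\certain(q_\ell)$ is first-order definable. Section~\ref{sec:single} turns it into a single query.

\subsection{The query}

Only one relation can be inconsistent, namely
\[
W(\underline{e_1\cdots e_\ell\;x\;i}\;\;v).
\]
It gives the value $v$ of the wire $\bar e$ at the position $(x,i)$. The other relations are all-key:
\begin{itemize}
\item unary relations $\rel{Dom},\rel{First},\rel{Top},\rel{Last},\rel{Zero},\rel{One}$ and a binary relation $\rel{Succ}$;
\item binary relations $C_{b,c}$ for $b,c\in\{0,1\}$;
\item relations $E_0,E_1$ of arity $3(\ell+2)$, whose facts we read as triples of $W$-keys.
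\end{itemize}
We say that $(x,i)$ has \emph{label} $(b,c)$ if $C_{b,c}(x,i)$ holds. In the intended databases, $b$ is bit $i$ of $x$, and $c$ is the carry into that bit when $1$ is added to $x$.

The first disjuncts of $q_\ell$ detect the following \emph{errors}.
\begin{enumerate}
\item[(E1)] One of $\rel{First},\rel{Top},\rel{Last}$ has two elements, or $\rel{Zero}$ meets $\rel{One}$, or some pair has two labels.
\item[(E2)] $\rel{Succ}(x,y)$ holds and either $y\leq x$, or $x<z<y$ for some $z\in\rel{Dom}$.
\item[(E3)] A pair $(x,i)$ has label $(b,c)$ and one of the following holds:
\begin{itemize}
\item $\rel{First}(x)$ and $b=1$;
\item $\rel{First}(i)$ and $c=0$;
\item $\rel{Succ}(i,j)$ and $(x,j)$ has a label $(b',c')$ with $c'\neq b\wedge c$;
\item $\rel{Succ}(x,y)$ and $(y,i)$ has a label $(b',c')$ with $b'\neq b\oplus c$.
\end{itemize}
\item[(E4)] The same $(\ell+2)$-tuple occurs twice as a component of facts of $E_0$ or $E_1$, in one fact or in two different facts.
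\end{enumerate}

A \emph{frame} is a triple $f<t<l$ of elements of $\rel{Dom}$ such that $\rel{First}(f)$, $\rel{Top}(t)$ and $\rel{Last}(l)$ hold and $(l,t)$ has a label with $b=1$. Given a frame, let
\[
X=\{x\in\rel{Dom}: f\leq x\leq l\},\qquad Y=\{i\in\rel{Dom}: f\leq i\leq t\}.
\]
A \emph{position} is a pair in $X\times Y$. Positions are ordered lexicographically. There is a \emph{step} from the position $(x,i)$ to the position $(x',i')$ if both are labelled and
\[
\bigl(x=x'\wedge\rel{Succ}(i,i')\bigr)\quad\text{or}\quad\bigl(\rel{Succ}(x,x')\wedge i=t\wedge i'=f\bigr).
\]
A \emph{wire} is a tuple $\bar e\in Y^\ell$. A \emph{node} is a pair $(\bar e,p)$ of a wire and a position. It is a \emph{port} if $p$ is the first position $(f,f)$ or the last position $(l,t)$. A node $\nu$ \emph{carries} $0$ if $W(\underline\nu\;v)$ holds for some $v\in\rel{Zero}$, and carries $1$ if this holds for some $v\in\rel{One}$.

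The remaining disjuncts of $q_\ell$ say that there is a frame for which one of the following \emph{violations} occurs.
\begin{enumerate}
\item[(V1)] There is a step from $p$ to $p'$, and nodes $(\bar e,p)$ and $(\bar e,p')$ carry different bits.
\item[(V2)] $E_c(\nu_1,\nu_2,\nu_3)$ holds for three ports that carry bits whose sum is not $c$ modulo $2$.
\end{enumerate}
All these conditions are existential and positive in the relational atoms, so $q_\ell$ is a finite union of conjunctive queries with comparisons.

\subsection{The rewriting}

\begin{prop}\label{prop:fo}
$\certain(q_\ell)$ is first-order definable.
\end{prop}

\begin{proof}
Errors and frames involve only all-key relations, which are the same in all repairs. If there is an error, the query is certain. If there is neither an error nor a frame, it is not. Assume from now on that there is a frame and no error. The frame is unique by (E1). By (E2), a step always leads from a position to the next one.

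Call a node \emph{active} if it has a $W$-block and all values in this block lie in $\rel{Zero}\cup\rel{One}$. Its \emph{list} is the set of bits represented in the block. A repair can let all inactive nodes carry no bit, and they then take part in no violation.

A \emph{stretch} is a maximal sequence of active nodes of one wire in which each position has a step to the next. Its list is the intersection of the lists of its nodes. Two nodes of a wire lie in the same stretch exactly when the whole interval between them is active and has all its steps. Hence this relation, and the list of the stretch of a node, are first-order definable.

Let $\Sigma$ be the system with one variable for each stretch, ranging over its list. For each fact $E_c(\nu_1,\nu_2,\nu_3)$ on three active ports, $\Sigma$ has the equation saying that the variables of their stretches sum to $c$. There is a falsifying repair exactly when $\Sigma$ has a solution. Whether some list is empty is a first-order question, so assume that none is. There are two cases, and a first-order sentence tells them apart.

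\smallskip
\emph{Case 1: some position other than the last has no step to the next.}
Then no stretch contains two ports. By (E4), each variable occurs at most once in $\Sigma$. So $\Sigma$ is solvable exactly when each of its equations is solvable within the lists. This is first-order.

\smallskip
\emph{Case 2: all steps are present.}
Identify $X$ with $\{0,\dots,N\}$ and its initial segment $Y$ with $\{0,\dots,h\}$. Every position is labelled, and $\rel{Succ}(x,x+1)$ holds for all $x<N$. By (E3) and induction on positions, the first component of the label of $(x,i)$ is bit $i$ of $x$. The frame condition says that bit $h$ of $N$ is $1$, so $N\geq2^h$. The element $2^h$ is the least $x$ whose bit $h$ is $1$. Thus $(\{0,\dots,2^h\},<,\mathrm{BIT})$ is first-order definable in the database.

Only the stretches of ports occur in equations. A port is named by its wire and one bit, hence by a tuple in $Y^{\ell+1}$. The equations, the lists of these stretches, and the relation of lying in the same stretch therefore form a first-order definable structure on $Y$, of fixed signature. By Lemma~\ref{lem:nep}, it suffices to decide solvability in space logarithmic in the size of this structure.

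A stretch has at most two ports, so by (E4) every variable occurs at most twice. Substitute the variables whose lists are singletons. Form a graph on the equations, with an edge for each remaining variable that occurs twice. A component is unsolvable exactly when it has no variable that occurs once and its right-hand sides sum to $1$. Indeed, adding its equations then gives $0=1$. Otherwise one solves it along a spanning tree, ending at an equation with a variable that occurs once if there is one. This criterion can be tested in logarithmic space~\cite{Reingold}.
\end{proof}

\section{From a union to a single query}\label{sec:single}

The next lemma removes the union and keeps the rewriting correct on arbitrary inputs.

\begin{lem}\label{lem:single}
Let $q$ be a union of conjunctive queries with comparisons, over relations with nonempty keys, such that $\certain(q)$ is first-order definable. There is a conjunctive query $Q$ with comparisons such that $\certain(Q)$ is first-order definable and the following holds. For every database $D$ there is a database $D^+$, made of a copy of $D$ with the same block structure and a fixed set of singleton blocks, such that:
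\begin{enumerate}
\item a repair of $D^+$ satisfies $Q$ exactly when the corresponding repair of $D$ satisfies $q$;
\item if a subset of $D^+$ satisfies $Q$, then the corresponding subset of $D$ satisfies $q$.
\end{enumerate}
\end{lem}

\begin{proof}
Discard the disjuncts that no consistent database satisfies. Let $p_0,\dots,p_{n-3}$ be the others. Add an all-key binary relation $\rel{Next}$ and two disjuncts:
\begin{align*}
p_{n-2}&=\rel{Next}(x,y)\wedge\rel{Next}(x,y')\wedge y<y',\\
p_{n-1}&=\textstyle\bigwedge_{i=0}^{n}\rel{Next}(x_i,y_i)\wedge x_0<\dots<x_n.
\end{align*}
Call the resulting union $q'$. The new disjuncts do not depend on the repair, so $\certain(q')$ is first-order definable. If both are false, then $\rel{Next}$ has at most $n$ facts.

Give every relation two more key positions, called \emph{tags}. Write $p_t[o,u]$ for $p_t$ with the tags $o,u$ added to each relational atom, using fresh variables at each occurrence of this notation. Indices $t$ are taken modulo $n$. With two new relations $A$ and $A'$, let
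\begin{align*}
H={}&A(\underline o\;\bar u\,\bar z)\wedge A'(\underline o\;\bar u\,\bar z)\wedge u_0<\dots<u_{n-1}\\
&\wedge\textstyle\bigwedge_t\rel{Next}(o,u_0,u_t,u_{t+1})\wedge\bigwedge_{s\neq0}\bigwedge_t p_t[o,u_s],\\
Q={}&H\wedge\textstyle\bigwedge_t\bigl(\rel{Next}(o,u_0,v_t,v_{t+1})\wedge p_t[o,v_t]\bigr).
\end{align*}
Here $\bar z$ lists all variables of $H$ other than $o$ and $\bar u$.

The facts with a given first component $o$ form a \emph{slice}. Each block and each match of $Q$ lies in one slice. Hence $Q$ is certain exactly when it is certain in some slice.

Fix a slice. For $H$ to be certain, the blocks of $A$ and $A'$ must be singletons with the same tuple. Otherwise one is missing or a repair can choose different tuples. This tuple determines all variables of $H$. Then $H$ is certain exactly when its comparisons hold and each of its facts is present and alone in its block. This is a first-order condition on $o$.

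Suppose it holds, and let $D_o$ consist of the facts tagged $o,u_0$, with their tags removed. We claim that a repair of the slice satisfies $Q$ exactly when its part in $D_o$ satisfies $q'$. If this part satisfies $p_t$, take for $\bar v$ the rotation of $\bar u$ with $v_t=u_0$. The other conjuncts are supplied by $H$. If this part falsifies $q'$, then $\rel{Next}$ in $D_o$ is exactly the cycle on $\bar u$. Any choice of $\bar v$ is then a rotation of $\bar u$, so $v_t=u_0$ for some $t$, and $p_t[o,v_t]$ fails. This proves the claim. Relativizing the rewriting of $q'$ to $D_o$ gives a rewriting of $Q$.

To define $D^+$, fix a valuation of $H$ under which the conjuncts $p_t[o,u_s]$ become consistent sets of facts on pairwise disjoint sets of elements. Let $D^+$ consist of the resulting facts of $H$ and the facts of $D$ tagged $o,u_0$. The $\rel{Next}$-facts with these tags form exactly the cycle on $\bar u$, so they satisfy neither $p_{n-2}$ nor $p_{n-1}$. Both items follow from the argument on rotations.
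\end{proof}

Let $Q_\ell$ be the query obtained from $q_\ell$. It satisfies the first item of Theorem~\ref{thm:main}.

\section{Lower bounds}\label{sec:lower}

Let $\Sigma$ be a system of equations $y_1\oplus y_2\oplus y_3=c$ in which each variable occurs at most twice and has a nonempty list of allowed bits. Let $h\geq1$ be least such that $\Sigma$ has at most $(h+1)^\ell$ variables. We define a database $D(\Sigma)$.
\begin{itemize}
\item $\rel{Dom}=\{0,\dots,2^h\}$ and $\rel{Succ}$ is its successor relation. The relations $\rel{First}$, $\rel{Top}$, $\rel{Last}$, $\rel{Zero}$, $\rel{One}$ contain $0,h,2^h,0,1$ respectively. Each position has its intended label.
\item Each variable receives its own wire. The block of the first node of this wire has the values in the list of the variable. The other blocks of the wire have the values $0$ and $1$.
\item Each equation gives an $E_c$-fact. The first occurrence of a variable uses the first port of its wire, and the second occurrence uses the last port.
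\end{itemize}
This database has $2^{\Theta(h)}$ facts, blocks of size at most two, a frame, all steps, and no error. Therefore
\begin{equation}\label{eq:system}
Q_\ell \text{ is certain for } D(\Sigma)^+ \quad\Longleftrightarrow\quad \Sigma \text{ has no solution}.
\end{equation}

\subsection{The fixpoint algorithm fails}

\begin{prop}\label{prop:fails}
For all $\ell$ and $k$ there is an unsolvable $\Sigma$ such that $\Cert_k(Q_\ell)$ rejects $D(\Sigma)^+$.
\end{prop}

\begin{proof}
Take a cubic graph $G$ such that, for every set $F$ of at most $k+1$ edges, $G-F$ has a component $K_F$ with more than half of the vertices. A large enough cubic expander will do. Note that $F\subseteq F'$ implies $K_{F'}\subseteq K_F$.

Let $\Sigma$ have a variable with list $\{0,1\}$ for each edge, and an equation for each vertex on its three edges. Exactly one right-hand side is $1$. The equations sum to $0=1$, so there is no solution.

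For a set $S$ of at most $k+1$ facts of $D(\Sigma)^+$, let $F(S)$ be the set of edges whose wires have a $W$-fact in $S$. Call $S$ \emph{safe} if some assignment to the edges agrees with these facts and violates exactly one equation, whose vertex lies in $K_{F(S)}$. The zero assignment shows that $\emptyset$ is safe. Subsets of safe sets are safe.

A safe set contains no violation (V1). It contains no violation (V2), since a vertex with all three edges in $F(S)$ is not in $K_{F(S)}$. By Lemma~\ref{lem:single}, it does not satisfy $Q_\ell$.

Let $S$ be a safe $k$-set and $B$ a block. We show that $S\cup\{u\}$ is safe for some $u\in B$. This is clear if $B$ is a singleton. Otherwise $B$ lies on the wire of an edge $e$. Take an assignment witnessing that $S$ is safe. Flip it along a path of $G-F(S)$ from the violated vertex to $K_{F(S)\cup\{e\}}$. This moves the violation to the end of the path and keeps the agreement with $S$. Let $u$ be the fact of $B$ with the resulting value of $e$.

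By induction on $i$, no safe set lies in $\Delta_k(Q_\ell,D(\Sigma)^+,i)$. In particular $\emptyset$ is never derived.
\end{proof}

\subsection{Monotone circuits}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\ell$ with $\varepsilon\ell/2>a+1$, where $\varepsilon$ comes from Theorem~\ref{thm:odd}, and let $Q=Q_\ell$. The first two items have been proved.

For the third, define a system $\Sigma_n$. It has a variable $y_e$ for each edge $e$ of $K_{n,n}$. For each vertex $v$, with incident edges $e_1,\dots,e_n$, it has variables $z_{v,0},\dots,z_{v,n}$ and equations
\[
z_{v,j-1}\oplus y_{e_j}\oplus z_{v,j}=0\qquad(1\leq j\leq n).
\]
The list of $z_{v,0}$ is $\{0\}$, that of $z_{v,n}$ is $\{1\}$, and all other lists are $\{0,1\}$. There are at most $5n^2$ variables, each occurring at most twice. Let $D=D(\Sigma_n)^+$ and $M=|D|$. Then $\log M=\Theta(h)$ and $n=\Omega(h^{\ell/2})$.

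For each edge $e$, mark the fact with value $1$ in the first block of the wire of $y_e$. Deleting it shrinks the list of $y_e$ to $\{0\}$. By~\eqref{eq:system}, after a set of deletions $Q$ is certain exactly when the remaining edges have no spanning subgraph with all degrees odd. As a function of the deletion bits, this is the dual of $\mathrm{Odd}_n$. Exchanging $\wedge$ and $\vee$ shows that it needs monotone circuits of size
\[
2^{n^\varepsilon}=2^{\omega((\log M)^{a+1})}.
\]
For large $n$ this exceeds $M^{(\log M)^a}$.

Finally, the answer of $\Cert_k(Q)$ on these inputs is computed by a monotone circuit of size $M^{O(k)}$. Use a gate $g_{S,i}$ for each $k$-set $S$ of $D$ and each $i\leq(M+1)^k$. The gate $g_{S,0}$ is the constant saying whether $S$ satisfies $Q$, and
\[
g_{S,i+1}=g_{S,i}\vee\bigvee_B\ \bigwedge_{u\in B}\Bigl(d_u\vee\bigvee_{S'\subseteq S\cup\{u\},\ |S'|\leq k}g_{S',i}\Bigr).
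\]
Here $d_u$ is the deletion bit of $u$, or $0$ if $u$ is unmarked. For sets $S$ of undeleted facts, $g_{S,i}$ says whether $S$ is derived by round $i$. For $k=\lfloor(\log M)^a\rfloor$ the circuit has size $2^{O((\log M)^{a+1})}$, so for large $n$ it errs on some input.
\end{proof}

\section{Boundedness}\label{sec:bounded}

We now give two conditions under which a bounded unfolding of the algorithm is correct.

\subsection{Depth and infinite databases}

A \emph{system} is a database together with a family of consistent sets of its facts, called \emph{constraints}. A repair is \emph{good} if it contains no constraint. A query $q$ and a database $D$ define a system whose constraints are the consistent images of the matches of $q$.

Consider the game in which one player repeatedly names a new block and the other chooses a fact in it. The \emph{depth} of a system is the least number of questions with which the first player can force the chosen facts to contain a constraint. It is $\infty$ if there is a good repair. By induction on rounds, if $\emptyset\in\Delta_k(q,D,i)$ then the depth is at most $i$. Conversely, depth at most $d$ gives $\emptyset\in\Delta_k(q,D,d)$ for every $k\geq d$. Thus some $\Cert_k(q)$ is bounded and correct on a class of databases exactly when the finite depths in that class are bounded.

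We use a countable nonstandard elementary extension of $(\mathbb{N},+,\times)$, in which finite objects are coded by numbers. An object coded in this model is \emph{internal}. Internal systems satisfy all arithmetical statements true of finite systems. In particular, we can minimize over them. If a definable class has unbounded finite depths, it has an internal member whose depth is a nonstandard number. This member has no internal good repair.

Seen from outside, an internal system is countable. Below, \emph{finite} always means finite in the ordinary sense, and repairs need not be internal unless we say so. A set that differs finitely from an internal set is internal. All constraints will have size bounded by an ordinary integer.

\begin{lem}\label{lem:external}
An internal system of nonstandard depth has a good repair.
\end{lem}

\begin{proof}
Enumerate its blocks in a sequence of length $\omega$. For each block in turn, some answer lowers the number of questions still needed by at most one. This number stays nonstandard, so no finite set of answers contains a constraint.
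\end{proof}

\begin{prop}\label{prop:infinite}
Let $q$ be a union of conjunctive queries with comparisons and let $b\in\mathbb{N}\cup\{\infty\}$. Suppose that a first-order sentence defines $\certain(q)$ on all finite and countably infinite ordered databases with blocks of size at most $b$. Then some $\Cert_k(q)$ is bounded and correct on the finite ones.
\end{prop}

\begin{proof}
Otherwise there is an internal database, with blocks of size at most $b$, whose depth is a nonstandard number. The model regards it as finite and $q$ as certain for it, so it satisfies the sentence. Yet it has a falsifying repair by Lemma~\ref{lem:external}.
\end{proof}

So every rewriting of $Q_\ell$ is wrong on some infinite database.

\subsection{Filtered queries}

For the rest of the section, $q=\bigvee_i p_i$ is a union of conjunctive queries \emph{without} comparisons. Let $\bar x_i$ list all variables of $p_i$, and let $G_i$ be a new all-key relation. The \emph{filtered query} is
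\[
q^G=\bigvee_i\ \exists\bar x_i\,\bigl(p_i\wedge G_i(\bar x_i)\bigr).
\]

A \emph{$q$-system} is a system in which each constraint is the image of some $p_i$ under a valuation. The relations $G_i$ can select any family of such images. So databases for $q^G$ correspond to $q$-systems, and the depths differ by at most one.

A family of constraints is \emph{minimal} if there is no good repair for it, but there is one for every proper subfamily. A finite system is \emph{critical} if its blocks have size at most two, its family of constraints is minimal, and every block meets a constraint.

\begin{thm}\label{thm:two}
For every union $q$ of conjunctive queries without comparisons, the following are equivalent.
\begin{enumerate}
\item Some $\Cert_k(q^G)$ is bounded and correct on all databases.
\item Some $\Cert_k(q^G)$ is bounded and correct on databases with blocks of size at most two.
\item A first-order sentence defines $\certain(q^G)$ on all finite and countably infinite databases with blocks of size at most two.
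\item There is an $m$ such that every critical $q$-system has at most $m$ blocks.
\end{enumerate}
\end{thm}

Clearly (1) implies (2), and (3) implies (2) by Proposition~\ref{prop:infinite}. If all blocks are finite, compactness shows that certainty is witnessed by finitely many blocks. Hence the unfolding given by (2) proves (3). In a critical system of depth $d$, an optimal strategy involves fewer than $2^d$ blocks. By minimality these contain all constraints, so (2) implies (4).

It remains to derive (1) from (4). We fix $m$ as in (4). We shall give small sets of facts a weight, and decide in order of decreasing weight which of them a repair is to contain.

\subsection{Patterns and traps}

A \emph{pattern} is a consistent set $P$ of at most $m$ facts with a distinguished fact, its \emph{root}, that satisfies the following condition. Its facts can be listed, starting with the root, so that each key element of each later fact occurs in an earlier fact. For a repair $r$ and a block $B$, the \emph{window} $V_r(B)$ is the union of the patterns contained in $r$ with root $r(B)$. It is finite, because finitely many elements form only finitely many keys.

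A \emph{trap} for $P$ is a critical $q$-system on a database $P\cup E$, where every fact of $E$ has a key element outside $\adom(P)$. Its \emph{size} is the number of blocks of $E$. The \emph{weight} of $P$ is the largest size of a trap for it, or $-1$ if there is none. The weight is at most $m$ and depends only on the isomorphism type of $P$.

A constraint is \emph{admissible} if it is an image of some $p_i$ or a pattern that has a trap.

\begin{lem}\label{lem:attach}
Consider a critical system with admissible constraints. Replace some constraints, including all that are not images of a $p_i$, by traps for them, whose elements outside the replaced constraint are fresh. The result is a critical $q$-system. In particular, the original system has at most $m$ blocks.
\end{lem}

\begin{proof}
Every new block has a fresh key element, so no blocks merge. Take a repair of the old blocks and a replaced constraint $P$. If the repair contains $P$, every extension contains a constraint of the trap. By minimality of the trap, for each of its constraints some extension contains only that one. If the repair misses a fact of $P$, it already avoids a constraint of the trap, and some extension avoids them all. The extensions for different traps are independent. The new family is therefore minimal, and every block meets a constraint.
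\end{proof}

The filter is needed in this lemma: it lets us ignore any other matches of $q$ that the traps create. The next lemma shows that one change to a repair need only create heavy patterns nearby.

\begin{lem}\label{lem:flip}
Let $D$ be a possibly infinite database and $B$ one of its blocks. Let $s$ be a repair of $D$, and $r$ a repair of $D$ or of $D\setminus B$. Suppose that both avoid a family $\mathcal{C}$ of admissible constraints. Let $w\geq0$, and suppose that every pattern in $s$ whose root is not in $r$ has weight at most $w$. Put $V=V_s(B)$.
\begin{enumerate}
\item[(a)] Some repair $t\subseteq r\cup s$ of $D$ contains $s(B)$, avoids $\mathcal{C}$, and has each of its patterns of weight at least $w$ contained in $r$ or in $V$.
\item[(b)] If $w=0$, some repair $t\subseteq r\cup V$ of $D$ contains $s(B)$ and avoids $\mathcal{C}$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), start with the database $r\cup s$ and add to $\mathcal{C}$ all patterns of weight at least $w$ that are contained neither in $r$ nor in $V$. For (b), start with $r\cup V$ and add nothing. In both cases shrink $B$ to $\{s(B)\}$. Whenever facts are removed, we drop the constraints containing them. No constraint is contained in $r$ or in $V$.

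Suppose that there is no good repair. Blocks have size at most two, so compactness gives a finite minimal family $\mathcal{C}_0$. It meets at most $m$ blocks, by Lemma~\ref{lem:attach}. It meets $B$, since otherwise $r$ would provide a good repair.

Let $P_0$ be the largest pattern in $s$ with root $s(B)$ that uses only blocks met by $\mathcal{C}_0$. Thus $P_0\subseteq V$, and $P_0$ has a fact in every such block whose key elements lie in $\adom(P_0)$. Shrink the blocks of $P_0$ to their facts in $P_0$, and take a minimal family $\mathcal{C}_1\subseteq\mathcal{C}_0$ for the resulting database. Then:
\begin{itemize}
\item Some fact $u\in P_0\setminus r$ occurs in $\mathcal{C}_1$. Otherwise $r$ would provide a good repair.
\item $\mathcal{C}_1$ meets a block outside $P_0$, since no constraint is contained in $V$.
\item In case (a), $s$ is still a repair, so it contains a member of $\mathcal{C}_1$. This member is one of the added patterns and has weight at least $w$.
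\end{itemize}

Apply Lemma~\ref{lem:attach} to $\mathcal{C}_1$ and the blocks it meets. In case (a), use a trap of size at least $w$ for the member just found. We obtain a critical $q$-system $K$.

Let $P$ be the largest pattern with root $u$ that consists of facts of $P_0$ occurring in $K$. An old block of $K$ whose key elements lie in $\adom(P)$ is a block of $P_0$, and hence of $P$. The new blocks have fresh key elements. So $K$ is a trap for $P$, and its size is at least $w+1$. As $P\subseteq s$ and $u\notin r$, this contradicts the hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

A pattern in a system is \emph{live} if its root lies in a block with at least two facts. A system with admissible constraints is \emph{$j$-settled} if each of its live patterns of weight greater than $j$ is a constraint. Every $q$-system is $m$-settled.

\begin{lem}\label{lem:internal}
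Let $0\leq j\leq m$. If an internal $j$-settled system has a good repair, it has an internal good repair.
\end{lem}

This lemma gives the missing implication. If (1) fails, there is an internal $q$-system whose depth is a nonstandard number. It has a good repair by Lemma~\ref{lem:external}, but no internal one, contrary to the case $j=m$.

\begin{proof}[Proof of Lemma~\ref{lem:internal}]
We use induction on $j$. Suppose that the system $I$ has a good repair $s$ but no internal one. Delete blocks with at least two facts for as long as there is still no internal good repair. This is an internal process, and it preserves the hypotheses. Some block $B$ with at least two facts remains, since otherwise the unique repair would be internal and good. The system $I'$ obtained by deleting $B$ has an internal good repair.

For any such repair $g$, a pattern in $s$ whose root is not in $g$ is live, and so has weight at most $j$. If $j=0$, Lemma~\ref{lem:flip}(b) gives a good repair of $I$ that differs finitely from $g$. It is internal, a contradiction.

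Let $j>0$. The \emph{trace} $T(r)$ of a repair $r$ is the set of live patterns of weight $j$ that it contains. We make two observations, valid for both $I$ and $I'$.

\smallskip
\emph{Internal traces.} If a good repair $r$ has an internal trace, there is an internal good repair $r'$ with $T(r')\subseteq T(r)$. To see this, add as constraints all live patterns of weight $j$ outside $T(r)$. Then, for each pattern in $T(r)$, shrink the block of its root to that root. The resulting system is internal and $(j-1)$-settled, and $r$ is good for it. The induction hypothesis applies.

\smallskip
\emph{Restoring blocks.} Let $g$ and $t$ be good repairs that also avoid a family $\mathcal{C}'$ of admissible constraints, and fix finitely many blocks. Then some good repair $t'\subseteq t\cup g$ agrees with $g$ on these blocks, avoids $\mathcal{C}'$, and has $T(t')\setminus T(t)$ finite. To see this, apply Lemma~\ref{lem:flip}(a) with $w=j$ once for each block, moving from the current repair towards $g$. Its hypothesis holds because the system is $j$-settled.

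\smallskip
Now choose an internal good repair $g$ of $I'$ whose trace has the least internal cardinality.

\begin{clm}\label{clm:minimal}
No good repair $r$ of $I'$ has $T(r)\subsetneq T(g)$.
\end{clm}

\begin{proof}[Proof of the claim]
Otherwise choose such an $r$ and an integer $w\geq0$ so that all patterns in $r$ with root outside $g$ have weight at most $w$, with $w$ as small as possible. Take a pattern in $T(g)\setminus T(r)$ and a block $B'$ in which it differs from $r$. Put $V=V_r(B')$.

Let $\mathcal{C}$ consist of the constraints of $I'$ and its live patterns of weight $j$ outside $T(g)$. Apply Lemma~\ref{lem:flip} at $B'$, moving from $g$ towards $r$. Use part (a) if $w>0$ and part (b) if $w=0$. We get a good repair $t$ with $T(t)\subsetneq T(g)$. If the difference were finite, $T(t)$ would be internal, and the first observation would contradict the choice of $g$. So it is infinite.

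Restore the blocks of $V$ to $g$, avoiding $\mathcal{C}$ and all patterns of weight at least $w$ that are contained in neither $g$ nor $t$. The resulting repair $t'$ has $T(t')\subseteq T(g)$, and the difference is still infinite.

If $w=0$, then $t$ differed from $g$ only in $V$, so $t'=g$, which is absurd. If $w>0$, a pattern of weight at least $w$ in $t'$ lies in $g$ or in $t$, and hence in $g$ or in $V$. Since $t'$ agrees with $g$ on the blocks of $V$, it lies in $g$. So $t'$ and $w-1$ contradict the choice of $w$.
\end{proof}

Apply Lemma~\ref{lem:flip}(a) at $B$ with $w=j$, moving from $g$ towards $s$. This gives a good repair $t$ of $I$ such that every pattern in $T(t)\setminus T(g)$ lies in $V_s(B)$. There are finitely many such patterns.

Restrict $t$ to $I'$ and restore the remaining blocks of $V_s(B)$ to $g$, avoiding the live patterns of weight $j$ that are in neither $g$ nor $t$. The resulting repair $t'$ has $T(t')\subseteq T(g)$, so $T(t')=T(g)$ by Claim~\ref{clm:minimal}. As $T(t')\setminus T(t)$ is finite, so is $T(g)\setminus T(t)$.

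Thus $T(t)$ differs finitely from $T(g)$ and is internal. By the first observation $I$ has an internal good repair, a contradiction.
\end{proof}

\section{Conclusion}

For conjunctive queries with self-joins and comparisons, a first-order rewriting does not guarantee that $\Cert_k$ works for any $k$. It does not even guarantee polynomial-size monotone circuits. A method that covers all rewritable queries of this kind must therefore use non-monotone reasoning.

The main open case is that of conjunctive queries without comparisons. Our construction does not apply to them, because it uses the order to recognize an unbroken wire. A proof that rewritability implies boundedness along the lines of Section~\ref{sec:bounded} would need two further steps. The first is to bound the minimal certain databases with small blocks using a rewriting valid only on finite databases. This resembles Rossman's preservation theorem~\cite{Rossman}. The second is to remove the filter from Lemma~\ref{lem:attach}, where a trap could otherwise form unintended matches with the rest of the database.

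\end{document}
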